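# Expansion Without Memory: The Exact Statistical Cost of Depth on the Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the state-transition model of Sonoda, Hashimoto, Ishikawa and Ikeda, the cost of depth is measured by the metric entropy of the set $B(k,F)$ of compositions of at most $k$ layers. For parametric layers this entropy is $O(k^2)$, and they reach that order by equipping the state with an infinite-dimensional memory. We ask what happens when the state is a single point of a circle. For analytic expanding layers we prove a dichotomy. If the layers are all equal, or all affine in one coordinate, the entropy is $O(\log k)$; in every other case it is of order $k^2$, even on a random sample. For layers with $p$ non-redundant parameters we find the constant. The entropy is asymptotic to $p\bar\lambda k^2/2$ in the uniform distance and to $p\lambda k^2/2$ on the sample, where $\bar\lambda$ is the growth rate of the Lipschitz constant and $\lambda$ is a maximal Lyapunov exponent. The second quantity is a sharp statistical threshold: a depth-$k$ teacher can be predicted better than chance from more than $p\lambda k^2/(2\log 2)$ binary labels, and in general not from fewer.

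## 1 Introduction

A network with $k$ layers of fixed size has $O(k)$ parameters, yet the bound on its entropy is of order $k^2$ as soon as the layers can expand distances. The extra factor counts precision, since later layers may magnify the far digits of an early weight. This paper asks when those digits really produce different functions.

Sonoda et al. (2025) prove the $k^2$ bound and attain it with layers that write symbols into an infinite sequence and keep them there. Their lower bounds for expanding layers without such storage are linear in $k$. In their Section 4.2 they attribute the difference to memory, reasoning that without it later layers can erase earlier distinctions. We test this explanation on the circle, where each layer overwrites the only coordinate there is.

**The model.** The state space is $\mathbb T=\mathbb R/\mathbb Z$, and $F$ is a finite-dimensional analytic family of expanding self-maps of $\mathbb T$. The set $B(k,F)$ consists of the compositions of at most $k$ members of $F$. A basic example has one sine neuron and one weight per layer:
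$$x\mapsto 2x+a\sin 2\pi x \pmod 1,\qquad |a|\le a_0<1/(2\pi).$$

**Message and evidence.** On the circle, nonlinear expansion is enough to make the cost of depth quadratic.

1. (Section 3.) The entropy of $B(k,F)$ is either $O(\log k)$ or $\Theta(k^2)$. The first case occurs only for trivial or affine classes (Theorem 1).
2. (Sections 3 and 4.) If no parameter is redundant, the entropy has exact asymptotics in both the uniform and the empirical distance (Theorem 2). The empirical entropy is attained by networks whose outputs are pairwise almost independent (Proposition 1).
3. (Section 5.) The same constant locates the sample size at which learning becomes possible, and it determines the limit of the Rademacher complexity (Theorem 3). In the basic example the threshold is $k^2/2$ labels, however small $a_0>0$ is.

**Relation to the theory of deep ReLU networks.** Quadratic dependence on depth is known through bit extraction. This technique gives the VC-dimension lower bounds of Bartlett, Maiorov and Meir (1998) and Bartlett et al. (2019). Vardi, Yehudai and Shamir (2021) use it to memorize $n$ separated points with width 12 and depth $\widetilde O(\sqrt n)$. These proofs program the layers to store digits and read them back, and they are sharp up to constants or logarithms. Here the layer class is arbitrary and offers nothing to program. We know of no published result that classifies the depth dependence of such classes or gives its leading constant. The result of Vardi et al. is stronger in another respect, since it fits every labelling exactly.

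Poole et al. (2016) relate chaos to expressivity in wide random networks. Ganguli and Constantinescu (2026) leave a gap between linear and quadratic depth dependence for a norm-constrained ReLU class with inputs on the circle. Our classes are different, and we do not settle that question.

**Background in dynamics.** We use bounded distortion, memory loss for compositions of expanding maps (Ott, Stenlund and Young, 2009), and the rigidity theorem of Shub and Sullivan (1985). Simultaneously affine families are also the exceptional case in the Lyapunov rigidity theorem of Brown and Shi (2026).

Several steps adapt known ideas. Lemma 6 is an analogue of Levin's (1990) finiteness theorem for symmetries of Julia sets, and its extension step follows the linearization argument used by Dujardin, Favre and Gauthier (2022). Treating averages of a logarithmic derivative as a martingale is an idea of Makarov (1990). Lemma 7 is a variant of the delocalization estimates of de la Rue (2002) and Gurel-Gurevich, Peres and Zeitouni (2013). Uniform non-flatness of a family of analytic curves plays a similar role in Huang and Shen (2012).

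**Roadmap.** Section 2 gives the assumptions, Sections 3–5 state the results, and Section 6 treats two examples. All proofs are in the appendices.

## 2 Setting

**Distances and complexity.** The input $X$ has the uniform law $P$ on $\mathbb T$, and $S=(X_1,\dots,X_n)$ is an i.i.d. sample. For maps $g,\tilde g$ of $\mathbb T$, consider the circle distance between $g(x)$ and $\tilde g(x)$. Its supremum over $x$ is $d_\infty(g,\tilde g)$, its root mean square under $P$ is $d_P(g,\tilde g)$, and its root mean square over $S$ is $d_S(g,\tilde g)$. Covering numbers are denoted by $N(\cdot,\cdot,\varepsilon)$.

The output layers are the half-circle classifiers $h_c$, $c\in\mathbb T$, equal to $1$ on $[c,c+\frac12)$ and to $-1$ elsewhere. With independent random signs $\sigma_i$, put
$$\mathcal H_k=\{h_c\circ g:\ c\in\mathbb T,\ g\in B(k,F)\},\qquad \hat{\mathfrak R}_S(\mathcal H_k)=\mathbb E_\sigma\sup_{u\in\mathcal H_k}\frac1n\sum_{i=1}^n\sigma_iu(X_i).$$

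**Standing assumptions.** Layers are given by their lifts to $\mathbb R$.

**Assumption 1 (Analytic expanding layers).** $F=\{f_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^p$, $p\ge1$, is a compact box with nonempty interior. The map $(\theta,x)\mapsto f_\theta(x)$ is real analytic near $\Theta\times\mathbb R$. It satisfies $f_\theta'>1$ and $f_\theta(x+1)=f_\theta(x)+d$ for an integer $d\ge2$.

**Assumption 2 (No redundant parameter).** For some $\theta\in\Theta$, there is no $a\in\mathbb R^p\setminus\{0\}$ for which $a\cdot\nabla_\theta f_\theta(x)$ is a function of $f_\theta(x)\bmod 1$.

A direction excluded by Assumption 2 only relabels the output of the layer, to first order, so the next layer might undo it. The assumption is needed only for the exact constants.

**Two expansion rates.** Let $F^l$ be the set of compositions of exactly $l$ layers, and define
$$\lambda=\lim_{l\to\infty}\frac1l\max_{g\in F^l}\int_0^1\log g'(x)\,dx,\qquad \bar\lambda=\lim_{l\to\infty}\frac1l\max_{g\in F^l}\max_x\log g'(x).$$
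The limits exist by Appendix A. Since $\int_0^1g'=d^l$, Jensen's inequality gives $0<\lambda\le\log d\le\bar\lambda$.

## 3 The entropy of $B(k,F)$ is logarithmic or quadratic

Call $F$ *affine* if one $C^1$ change of coordinate on $\mathbb T$ turns every layer into a map $z\mapsto dz+b$.

**Theorem 1 (Dichotomy).** *Under Assumption 1, exactly one of the following holds.*

*(i) $F$ is a single map or is affine, and $N(B(k,F),d_\infty,\varepsilon)\le C(k+1)/\varepsilon$ for all $k$ and all $\varepsilon\le1$.*

*(ii) For every sufficiently small fixed $\varepsilon>0$, the entropy $\log N(B(k,F),\cdot,\varepsilon)$ is $\Theta(k^2)$ in $d_\infty$ and in $d_P$. If $n/k^2\to\infty$, the same holds in $d_S$ with probability tending to one.*

**Theorem 2 (Exact entropy).** *Under Assumptions 1 and 2 there is $\varepsilon_0>0$ such that, for each fixed $\varepsilon\in(0,\varepsilon_0)$, as $k\to\infty$,*
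$$\frac{\log N(B(k,F),d_\infty,\varepsilon)}{k^2}\to\frac{p\bar\lambda}2,\qquad \frac{\log N(B(k,F),d_P,\varepsilon)}{k^2}\to\frac{p\lambda}2 .$$
*If $n/k^2\to\infty$, the second limit also holds for $d_S$, in probability.*

**Reading the theorems.** A parameter followed by $j$ layers is visible to precision $e^{-\lambda j}$ at a typical input, and to precision $e^{-\bar\lambda j}$ at the most sensitive input. Summing over the layers gives the two constants as upper bounds. The content of Theorem 2 is that, to leading order, no cancellation between layers reduces this count.

The variance profile of Sonoda et al. is the integral of $\sqrt{\log N(B(k,F),d_S,\varepsilon)}$ over $\varepsilon$. It is $O(\sqrt{\log k})$ in case (i). In case (ii) their Theorem 2 bounds it by $O(k)$, and we obtain the matching lower bound on large random samples. Their intermediate profile $\sqrt k$ therefore does not occur in this setting.

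## 4 How the quadratic entropy arises

The lower bound in $d_P$ follows from a stronger fact. Write $\|u\|_{BV}$ for the supremum norm of $u$ plus its total variation.

**Proposition 1 (Almost independent networks).** *Let Assumptions 1 and 2 hold, and let $\eta,\rho>0$. For all large $k$ there is $\mathcal C\subset B(k,F)$ with $\log|\mathcal C|\ge(p\lambda/2-\eta)k^2$ such that*
$$\bigl|\operatorname{Cov}\bigl(u(G(X)),\,v(\tilde G(X))\bigr)\bigr|\le\rho\,\|u\|_{BV}\|v\|_{BV}$$
*for all distinct $G,\tilde G\in\mathcal C$ and all functions $u,v$ of bounded variation on $\mathbb T$.*

The set $\mathcal C$ is a product grid of parameters around the iterates of one nonlinear composition $f$. The difficulty is that layers are many-to-one, so two hidden trajectories that have separated can meet again. This has to be excluded for every pair in the grid, which takes four steps.

1. Correlated outputs force the two networks to have comparable slopes on a set of inputs of positive measure.
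2. The logarithm of the ratio of slopes is tracked by a martingale. It can end near zero with positive probability only if it almost stops moving. At such a time the two hidden states are related by one of finitely many symmetries of $f$.
3. Traced backward through the layers, this relation becomes exponentially more accurate. By analyticity it persists down to the input, where it must be the identity. Hence the trajectories never separated.
4. The first layers at which the networks differ must then identify almost the same pairs of points. By Assumption 2 their parameters are closer than the grid spacing, a contradiction.

## 5 The sample size at which learning starts

Let
$$n^*(k)=\frac{p\lambda k^2}{2\log2}$$
be the $d_P$ entropy of Theorem 2 in bits. A learner observes $(X_i,u(X_i))_{i\le n}$ for an unknown teacher $u\in\mathcal H_k$. It returns a classifier $v$, whose error is $P(v\ne u)$.

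**Theorem 3 (Sharp threshold).** *Let Assumptions 1 and 2 hold, and let $k\to\infty$ with $n/n^*(k)\to\alpha\in(0,\infty)$.*

*(i) If $\alpha<1$, every learner, possibly randomized and improper, has expected error at least $\frac12-o(1)$ for some teacher.*

*(ii) If $\alpha>1$, then for every teacher, with probability tending to one, every member of $\mathcal H_k$ consistent with the data has error at most $1-2^{-1/\alpha}+o(1)$. This limit is less than $\frac12$.*

*(iii) $\hat{\mathfrak R}_S(\mathcal H_k)\to r(\alpha)$ in probability. Here $r(\alpha)=1$ for $\alpha\le1$, and for $\alpha>1$ it is the solution in $(0,1)$ of*
$$I(r):=\tfrac{1+r}2\log(1+r)+\tfrac{1-r}2\log(1-r)=\frac{\log2}{\alpha}.$$

The limit in (iii) is the one that $2^{n^*}$ independent random classifiers would give. In particular, $\mathcal H_k$ fits all but a vanishing fraction of $n$ random labels exactly when $\alpha\le1$.

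## 6 Using the results

**Example 1 (One sine neuron per layer).** Let $f_a(x)=2x+a\sin2\pi x$ with $|a|\le a_0<1/(2\pi)$. At $a=0$ the inputs $x$ and $x+\frac12$ have the same image, while $\partial_af_a$ changes sign between them. So Assumption 2 holds. The doubling map belongs to $F$, so $\lambda=\log2$. The largest slope is attained at the common fixed point $0$, so $\bar\lambda=\log(2+2\pi a_0)$.

The uniform entropy is therefore asymptotic to $\frac12k^2\log(2+2\pi a_0)$. The empirical entropy is smaller, asymptotic to $\frac12k^2\log2$, and $n^*(k)=k^2/2$. Tightening the bound on the weights lowers the uniform entropy but does not change the threshold.

**Example 2 (Training only the biases).** Fix an analytic circle map $f$ with $f'>1$, and let $F=\{f(\cdot+b):b\in[0,1]\}$. If $f'$ is constant, the entropy is $O(\log k)$. Otherwise $F$ is not affine, because every value $f'(y)$ is the multiplier of a fixed point of some layer, namely the one with $b\equiv y-f(y)$. Any nonlinearity of $f$ thus raises the entropy to $\Theta(k^2)$.

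## 7 Conclusion

For analytic expanding layers on the circle, the quadratic covering bound has the correct order unless the class is trivial or affine. No memory register is needed, and for non-redundant parameters a Lyapunov exponent gives the exact number of labels required to beat chance. The results are asymptotic and concern real parameters, of which order $k$ digits are used. The proof relies on analyticity and on dimension one, so it does not cover ReLU layers or higher-dimensional states.

## Guide to the appendix

Appendix A collects estimates that hold for all compositions, and Appendix B derives the upper bounds. Appendices C and D contain the rigidity argument. Appendix E proves Proposition 1, and Appendix F deduces the theorems.

## A Conventions and basic facts

Assumption 1 holds throughout, so $1<\Lambda_0\le f_\theta'\le\Lambda_1$ for some constants. A *word* is a composition of lifted layers. For $G=f_k\circ\dots\circ f_1$, write $G_t=f_t\circ\dots\circ f_1$ and $G_{t,k}=f_k\circ\dots\circ f_{t+1}$. The *cells* of a word $g$ are the intervals $g^{-1}[i,i+1)$, $i\in\mathbb Z$; they induce a partition of $\mathbb T$. Positive constants $C,c$ may change from line to line and never depend on the depth. In this appendix they depend only on $F$ and on data fixed in the statement.

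### A.1 Distortion

A family of real maps on a compact interval $J$ is *tame* if its members extend holomorphically to a common neighbourhood of $J$ with a common bound, and their derivatives on $J$ have a common positive lower bound. By Montel's theorem, adding limits gives a tame family that is compact in every $C^q(J)$.

**Lemma 1.**

*(a) Every word satisfies $|(\log(g^{-1})')'|\le C$. Hence $g'$ varies by a factor at most $e^{C|gI|}$ on an interval $I$, and the density of $g(X)$ on $\mathbb T$ is $C$-Lipschitz with values in $[1/C,C]$.*

*(b) On a fixed $J$, all maps $g^{-1}(\cdot+i)$ have the form $\alpha\circ\zeta$, with $\alpha$ increasing and affine and $\zeta$ in one tame family.*

*(c) Fix $R\ge1$ and a tame family on $J$. Consider the maps $\Phi=g\circ\alpha\circ\zeta-i$, with $g$ a word, $\alpha$ increasing and affine, $\zeta$ in the family, and $i\in\mathbb Z$. Those satisfying $|\Phi(y)|\le R$ and $1/R\le\Phi'(y)\le R$ at some $y\in J$ form a tame family.*

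*(d) Let $\mathcal K$ be a compact tame family on $[0,1]$, and let $\Psi\notin\mathcal K$ be analytic on $[0,1]$. Then $|\{y\in[0,1]:|\Phi(y)-\Psi(y)|\le\delta\}|\le C\delta^c$ for all $\Phi\in\mathcal K$ and $\delta>0$.*

*Proof.* On a thin horizontal strip, every inverse layer is holomorphic, and its derivative has positive real part and modulus less than one. It is therefore injective and maps the strip into itself. So all inverse words are univalent on this strip, and Koebe's distortion theorem gives (a) and (b).

For (c), let $x=\alpha(\zeta(y))$, so that $\alpha'g'(x)\asymp1$. The map $\alpha\circ\zeta$ sends the common neighbourhood into a disc of radius $C\alpha'$ about $x$. By Koebe's quarter theorem, any word $g_1$ is holomorphic on the disc of radius $c/g_1'(x)$ about $x$, and $|g_1-g_1(x)|\le C$ there.

Write $g=g_2\circ g_1$, where $g_2$ has a fixed length large enough that $C\alpha'\le c/g_1'(x)$. If $g$ is shorter than that, take $g_1=\mathrm{id}$. Then $g_1\circ\alpha\circ\zeta$, minus an integer, is uniformly bounded on the neighbourhood and real on $J$. On a smaller common neighbourhood its imaginary part is small enough to apply $g_2$. The lower bound on $\Phi'$ follows from (a).

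For (d), analyticity and compactness give $q$ and $c$ with $\max_{0\le j\le q}|(\Phi-\Psi)^{(j)}(y)|\ge 2c$ for all $\Phi$ and $y$. So $[0,1]$ splits into boundedly many intervals, on each of which one derivative of order $j\le q$ has modulus at least $c$. If $j=0$, the sublevel set is empty there for small $\delta$. If $j\ge1$, van der Corput's sublevel estimate bounds its measure by $C_j(\delta/c)^{1/j}$. ∎

### A.2 Memory loss

**Lemma 2.** *There is $\kappa<1$ such that, for $g\in F^l$ and functions $\varphi,u$ on $\mathbb T$,*
$$\Bigl|\int\varphi\cdot(u\circ g)-\int\varphi\int u\circ g\Bigr|\le C\kappa^l\|\varphi\|_{BV}\|u\|_\infty .$$

*Proof.* This is the coupling argument of Ott, Stenlund and Young. Let $\mathcal D_K$ be the set of densities whose logarithm is $K$-Lipschitz. By Lemma 1(a), $g$ pushes $\mathcal D_K$ into $\mathcal D_{K\Lambda_0^{-l}+C}$. Take $K=2C$. Every member of $\mathcal D_K$ equals $c+(1-c)\varphi_1$ with $c=e^{-K}/2$ and $\varphi_1\in\mathcal D_{2K}$, and boundedly many layers return $\mathcal D_{2K}$ to $\mathcal D_K$. Hence the images of two members of $\mathcal D_K$ approach each other exponentially in $L^1$.

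A Lipschitz function of mean zero is $C\operatorname{Lip}(\varphi)$ times a difference of two such densities. For $\varphi$ of bounded variation, mollify at an exponentially small scale. This only changes $\kappa$. ∎

Put $\mu(g)=\int_0^1\log g'$ and $\bar\mu(g)=\max\log g'$. Expanding $\log g'$ as a sum over layers and applying Lemma 2 term by term gives
$$|\mu(g_2\circ g_1)-\mu(g_2)-\mu(g_1)|\le C,\qquad \operatorname{Var}\log g'(X)\le Cl\quad(g\in F^l).\tag{1}$$
The first inequality also holds for $\bar\mu$. Indeed, $g_1'$ is comparable to its maximum on a whole cell, and $g_1$ maps that cell onto the circle. By Fekete's lemma, $\lambda$ and $\bar\lambda$ exist, and
$$\max_{F^l}\mu=l\lambda+O(1),\qquad\max_{F^l}\bar\mu=l\bar\lambda+O(1).\tag{2}$$

### A.3 Sibling maps

The *sibling map* of a word $g$ is $\tau_g(x)=g^{-1}(g(x)+1)$. It sends $x$ to the next point with the same image on the circle. For $G\in F^l$,
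$$\tau_{G_t}=\tau_G^{\,d^{l-t}}\qquad(0\le t\le l).\tag{3}$$
A parametrized family of maps is an *immersion* at a parameter if no nonzero directional derivative there vanishes identically in $x$. Call $\theta$ *regular* if $\theta\mapsto\tau_{f_\theta}$ is an immersion at $\theta$.

**Lemma 3.**

*(a) Under Assumption 2, the regular parameters are open and dense in $\Theta$, and $F$ is not affine.*

*(b) If $\theta_1,\dots,\theta_l$ are regular, the sibling map of $f_{\theta_l}\circ\dots\circ f_{\theta_1}$ is an immersion in all $pl$ parameters.*

*(c) Let $T_\vartheta$ be an analytic family of lifted circle maps that is an immersion at $\vartheta_0$, and let $\beta>0$. There is $c>0$ such that, for $\vartheta,\tilde\vartheta$ near $\vartheta_0$, the inequality $|T_\vartheta-T_{\tilde\vartheta}|\ge c|\vartheta-\tilde\vartheta|$ holds outside a set of measure less than $\beta$. It also holds on some interval of length $c$.*

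*Proof.* (a) If $v=\partial_ag$, then $\partial_a\tau_g=(v-v\circ\tau_g)/(g'\circ\tau_g)$. So Assumption 2 says that some $\theta$ is regular. Regularity is the nonvanishing of a Gram determinant, which is analytic in $\theta$. In an affine class, $\tau_{f_\theta}$ does not depend on $\theta$.

(b) Suppose $\partial_a\tau_G\equiv0$, and let $a_t$ be the first nonzero component of $a=(a_1,\dots,a_l)$. By (3), $\partial_a\tau_{G_t}\equiv0$. Since $\tau_{G_t}=G_{t-1}^{-1}\circ\tau_{f_{\theta_t}}\circ G_{t-1}$, this contradicts the regularity of $\theta_t$.

(c) For unit vectors $a$, the derivatives $\partial_aT$ at $\vartheta_0$ form a compact family of nonzero analytic periodic functions. So $|\partial_aT|\ge2c$ on sets of both required kinds, uniformly in $a$. Finally, $T_\vartheta-T_{\tilde\vartheta}=\partial_{\vartheta-\tilde\vartheta}T+o(|\vartheta-\tilde\vartheta|)$ uniformly in $x$ as $\vartheta,\tilde\vartheta\to\vartheta_0$. ∎

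## B The covering bound

**Lemma 4.** *Let $\eta>0$. For large $k$ there are at most $\exp((p\lambda/2+3p\eta)k^2)$ words $G$, each with a set $E_G\subset\mathbb T$ of measure $O_\eta(1/k)$, such that every word of length at most $k$ is within $1/k$ of one such $G$ outside $E_G$. With $\bar\lambda$ in place of $\lambda$, the sets $E_G$ can be taken empty.*

*Proof.* For each length $l\le k$, restrict the $j$-th parameter to a grid of mesh $e^{-\lambda(l-j)-2\eta k}$. The number of resulting words is as stated. Put
$$E_G=\{x:\ \log G_{j,l}'(G_j(x))>\lambda(l-j)+\eta k\ \text{ for some }j\}.$$
Both sides of this inequality change by $O(1)$ when $j$ changes by one. It therefore suffices to test $O(1/\eta)$ values of $j$, with $\eta k/2$ in place of $\eta k$. Chebyshev's inequality, (1), (2) and Lemma 1(a) give $P(E_G)=O_\eta(1/k)$. With $\bar\lambda$, the set is empty by (2).

Let $G$ be obtained by rounding the parameters of $\tilde G$, and let $x\notin E_G$. The points $z_j=G_{j,l}(\tilde G_j(x))$ run from $z_0=G(x)$ to $z_l=\tilde G(x)$. By Lemma 1(a), $G_{j,l}'\le Ce^{\lambda(l-j)+\eta k}$ on the preimage of $[z_0-2,z_0+2]$. So $|z_{j-1}-z_0|\le1$ implies $|z_j-z_{j-1}|\le Ce^{-\eta k}$. By induction, $|z_l-z_0|\le Cke^{-\eta k}\le1/k$. ∎

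**Remark.** If $n\ge ck^2$, then with probability tending to one, each of $e^{O(k^2)}$ given sets of measure at most $\beta_k\to0$ contains only $o(n)$ sample points. Indeed, one such set contains at least $\gamma n$ points with probability at most $2^n\beta_k^{\gamma n}$.

## C Nonlinear words and their symmetries

### C.1 Existence of nonlinear words

The *exponent* of a point $x\in\mathbb T$ of period $j$ for a word $f$ is $j^{-1}\log(f^j)'(x)$. Call $f$ *nonlinear* if two of its periodic points have different exponents.

We use the following theorem of Shub and Sullivan: an absolutely continuous homeomorphism that conjugates two orientation-preserving $C^2$ expanding circle maps is a $C^2$ diffeomorphism.

**Lemma 5.** *If $F$ is not affine, then for infinitely many $l$ the parameters of nonlinear words form an open dense subset of $\Theta^l$.*

*Proof.* Each equation $f^j(x)=x+i$ has exactly one real solution, and it is analytic in the parameters. So exponents are analytic, and it suffices to find one nonlinear word of length $l$. If some layer is nonlinear, use its powers.

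Otherwise, all fixed points of $f_\theta^j$ on $\mathbb T$ have the same multiplier. Every interval whose image under $f_\theta^j$ has length two contains such a point. Hence Lemma 1(a) gives $(f_\theta^j)'\asymp d^j$. The limit $\pi_\theta=\lim_jd^{-j}f_\theta^j$ is then a bi-Lipschitz conjugacy from $f_\theta$ to $z\mapsto dz$. By Shub and Sullivan it is a $C^2$ diffeomorphism.

Since $F$ is not affine, some $\chi=\pi_{\theta'}\circ\pi_\theta^{-1}$ is not a translation, so $\chi'$ is not constant. The word $f_{\theta'}^j\circ f_\theta^j$ is conjugate to $z\mapsto\chi^{-1}(d^j\chi(d^jz))$. The multiplier of this map at a fixed point $z\in\mathbb T$ is $d^{2j}\chi'(d^jz)/\chi'(z)$. The fixed points are $Cd^{-2j}$-dense, so the pairs $(z,d^jz)$ become dense in $\mathbb T^2$ as $j\to\infty$. For large $j$ the multipliers are therefore not all equal. ∎

### C.2 Symmetries

Fix a nonlinear word $f$, and rotate the coordinate so that $f(0)=0$. Here and in Appendix D, constants may depend on $f$.

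By Lemma 2, $\int_0^1\log f'\circ f^j$ converges exponentially to a number $\lambda_f$. A *density* will now mean a compactly supported probability density of bounded variation on $\mathbb R$. Write $\Phi_*\varphi$ for a push-forward, $\mathbf u_I$ for the uniform density on $I$, and $\mathsf h(\varphi)=-\int\varphi\log\varphi$. Define
$$A(\varphi)=\lim_{j\to\infty}\bigl(\mathsf h(f^j_*\varphi)-j\lambda_f\bigr)=\mathsf h(\varphi)+\sum_{j\ge0}\int\varphi\cdot(\log f'\circ f^j-\lambda_f).$$
The series converges geometrically, by Lemma 2 applied to the periodization of $\varphi$. The two expressions give the following properties.

- **(A1)** $A(f_*\varphi)=A(\varphi)+\lambda_f$, and $A$ is invariant under integer translations.
- **(A2)** On any set of densities with bounded total variation and supports of bounded diameter, $A$ is bounded and continuous in $L^1$.
- **(A3)** If $\Phi$ is $C^2$ with $\Phi'>0$, then $A(\Phi_*\varphi)-\mathsf h(\varphi)=\lim_j\bigl(\int\varphi\log(f^j\circ\Phi)'-j\lambda_f\bigr)$ is affine in $\varphi$.

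In particular,
$$D_\Phi(\varphi)=A(\Phi_*\varphi)-A(\varphi)$$
is affine in $\varphi$. Call $\Phi$ a *symmetry* on an interval if $D_\Phi$ is constant on the densities supported there. The map $f$ and the integer translations are symmetries on $\mathbb R$. Symmetries are preserved by restriction, composition, inversion, and $C^2$ limits with positive derivative.

**Lemma 6.**

*(a) A tame family contains only finitely many symmetries.*

*(b) An analytic symmetry on $[0,1]$ extends to an analytic diffeomorphism of $\mathbb R$ that is a symmetry on $\mathbb R$.*

*Proof.* (a) We show that infinitely many symmetries would produce a flow of symmetries, and that such a flow contradicts nonlinearity.

Take a convergent sequence of distinct symmetries and compose it with the inverse of its limit. This gives analytic symmetries $R_j\ne\mathrm{id}$ on a fixed interval, with $\epsilon_j=\|R_j-\mathrm{id}\|_{C^2}\to0$. Choose $y_j$ in the middle third of the interval with $\delta_j=R_j(y_j)-y_j\ne0$. Along a subsequence the sign of $\delta_j$ is constant. We treat the positive sign; for the negative sign the translations below go to the left.

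Put $N_j=\lceil\epsilon_j^{-1/2}\rceil$ and $\alpha_j(w)=y_j+N_j\delta_jw$. Then $N_j\delta_j\to0$, and
$$\alpha_j^{-1}\circ R_j\circ\alpha_j(w)=w+1/N_j+O(\epsilon_j)\quad\text{in }C^2[-3,3].$$
For each $b\in[0,1]$, the $\lfloor bN_j\rfloor$-th iterate of this map therefore tends to $w+b$ in $C^2[0,1]$.

Choose integers $t_j\ge0$ and $i_j$ so that $\psi_j=f^{t_j}\circ\alpha_j-i_j$ satisfies $\psi_j(0)\in[0,1]$ and $1\le\psi_j'(0)\le\max f'$. By Lemma 1(c), a subsequence converges on $[-3,3]$ to an analytic map $\psi$ with $\psi'>0$. The conjugates of the iterates of $R_j$ by $f^{t_j}-i_j$ are symmetries. Passing to the limit, for each $b\in[0,1]$,
$$A(\psi_*\mathbf u_{I+b})-A(\psi_*\mathbf u_I)\quad\text{does not depend on the interval }I\subset[0,1].\tag{4}$$

By (A3), the quantity $|I|\,(A(\psi_*\mathbf u_I)-\log|I|)$ is additive in $I$. It is thus the increment over $I$ of a function $V$, which is continuous on $(-3,3]$ by (A2). By (4), $V(w+b)-V(w)$ is affine in $w\in[0,1]$ for each $b$. So all third differences of $V$ vanish on $[0,1]$, and $V$ is a polynomial there. Consequently,
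$$A(\psi_*\mathbf u_I)=\log|I|+O(1)\qquad(I\subset[0,1]).\tag{5}$$

Some periodic orbit of $f$ has exponent $\lambda'\ne\lambda_f$. Its preimages are dense, so one of them is $\psi(w)$ with $0<w<1$. For large $t$, take an interval $I_t\ni w$ with $|f^t(\psi(I_t))|=1$. Lemma 1(a) gives $\log|I_t|=-t\lambda'+O(1)$. Properties (A1) and (A2) give $A(\psi_*\mathbf u_{I_t})=-t\lambda_f+O(1)$. This contradicts (5).

(b) Let $\Psi$ be the symmetry. Then $\Psi_0=\Psi\circ f^{-1}(\cdot+1)$ is a symmetry on $[-1,1]$. For large $t$ set
$$\Psi_t=f^{s_t}\circ\Psi_0\circ f^{-t}-i_t,$$
where $s_t\ge0$ is least with $\Psi_t'(0)\ge1$, and $i_t\in\mathbb Z$ is chosen so that $\Psi_t(0)\in[0,1)$. These symmetries form a tame family on $[-1,1]$ by Lemma 1(b) and (c). By (a), two of them coincide. This gives
$$\Psi_t=g\circ\Psi_t\circ f^{-a}\quad\text{on }[-1,1],$$
where $a\ge1$ and $g$ is a nonnegative power of $f$ plus an integer. Differentiating at $0$ shows that the power is positive.

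The maps $g^j\circ\Psi_t\circ f^{-aj}$ on $f^{aj}[-1,1]$ are consistent, and they extend $\Psi_t$ to an analytic symmetry on $\mathbb R$. The extension is onto, because $g$ expands about its fixed point $\Psi_t(0)$. Undoing the compositions with $f$ and the translations gives a global symmetry that agrees with $\Psi$ on a subinterval. By analyticity it agrees with $\Psi$ on $[0,1]$. ∎

## D Comparable slopes force equal trajectories

### D.1 A martingale that ends near zero must slow down

**Lemma 7.** *Given $b,M,\rho,\epsilon>0$ and $N\ge1$, there is $L_1$ with the following property. Let $(Z_t,\mathcal F_t)_{0\le t\le L_1}$ be a martingale with increments bounded by $b$, and suppose $|Z_{L_1}|\le M$ on an event $E$ of probability at least $\rho$. Then, for some $t\le L_1-N$,*
$$\mathbb P\bigl(E\cap\{\mathbb E[(Z_{t+N}-Z_t)^2\mid\mathcal F_t]\le\epsilon\}\bigr)\ge\rho/2 .$$

*Proof.* By subsampling and rescaling, assume $N=b=1$. Let $\sigma_t^2$ be the conditional variance of the next increment, and let $U(z,v)=v/(v+z^2)$. For $v\ge48$, $w=v+z^2$ and $|z'-z|\le1$, we have $w/2\le v+z'^2\le2w$. Hence
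$$\tfrac12U_{zz}(z',v)\le\frac{24z^2+24}{w^2}-\frac{v^2}{8w^3},\qquad U(z,v+48)-U(z,v)\ge\frac{24z^2}{w^2}.$$
With $v_t=48(L_1-t)$, Taylor's formula gives, for $t<L_1$,
$$\mathbb E[U(Z_{t+1},v_t)\mid\mathcal F_t]\le U(Z_t,v_{t-1})+\frac{24}{v_t^2}-\frac{v_t^2\sigma_t^2}{8(v_t+Z_t^2)^3}.$$
Since $0\le U\le1$, summing yields
$$\sum_{t<L_1}\mathbb E\,\frac{v_t^2\sigma_t^2}{8(v_t+Z_t^2)^3}\le2.\tag{6}$$

By Chebyshev's inequality, $(Z_{L_1}-Z_t)^2\le4(L_1-t)/\rho$ outside an event of probability $\rho/4$. Suppose the conclusion fails. Then for each $t$, with probability at least $\rho/4$, we have both $\sigma_t^2>\epsilon$ and $Z_t^2\le Rv_t$, where $R$ depends only on $M$ and $\rho$. The left side of (6) is then at least a positive constant times $\sum_t1/v_t$. This is impossible for large $L_1$. ∎

### D.2 Statement and proof

In the next statement, subscripts count factors, each of which is a word of the same length as $f$. The conclusion concerns lifts, not just points of the circle.

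**Proposition 2.** *Let $f$ be a nonlinear word, and let $M,\rho>0$. There is $L$ such that the following holds for all large $k$. Let $G$ and $\tilde G$ each be a composition of $k$ factors whose parameters are within $r=e^{-\sqrt k}$ of those of $f$ in each coordinate, with the last $L$ factors equal to $f$. Then*
$$P(|\log G'-\log\tilde G'|\le M)\ge\rho\quad\Longrightarrow\quad P(|G_{k-L}-\tilde G_{k-L}|\le1)\ge\rho/4 .$$

*Proof.* Continue both sequences of factors by $f$ forever. Write $x_t=G_t(x)$ and $\tilde x_s=\tilde G_s(x)$, and let $\{\cdot\}$ denote the fractional part.

We compare the two networks at equal magnification. Let $s(t)=s(t,x)$ be the least $s\ge0$ with $\tilde G_s'(x)\ge G_t'(x)$. Then $s(0)=0$ and $0\le s(t)-s(t-1)\le C$. Define
$$\Phi_{t,x}(y)=\tilde G_{s(t)}\bigl(G_t^{-1}(y+\lfloor x_t\rfloor)\bigr)-\lfloor\tilde x_{s(t)}\rfloor,\qquad y\in[0,1].$$
This map sends $\{x_t\}$ to $\{\tilde x_{s(t)}\}$, with derivative in $[1,C]$ at that point. By Lemma 1, all such maps lie in one compact tame family $\mathcal K$, independent of $k$, $L$, $G$ and $\tilde G$. It follows that on a cell of $G_t$, the integer $s(t,x)$ varies by $O(1)$ and $\Phi_{t,x}$ takes $O(1)$ different values.

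Let $\mathcal S$ be the set of symmetries in $\mathcal K$. By Lemma 6 it is finite, and we regard its members as symmetries on $\mathbb R$. Fix $\delta>0$, to be chosen in Step 2 in terms of $f$ and $\rho$.

*Step 1: finding a symmetry near the output.* We claim that, for suitable $L$, there is $T\in[k-L,k]$ such that
$$P\Bigl(s(T,x)\ge k-L\ \text{ and }\ \min_{\Psi\in\mathcal S}\ \sup_{[0,1]}|\Phi_{T,x}-\Psi|\le\delta\Bigr)\ge\rho/2.\tag{7}$$

For $t\ge k-L$, the partitions into cells of $G_t$ are nested, since $f(\mathbb Z)\subset\mathbb Z$. If $I$ is the cell of $G_t$ containing $x$, set
$$Z_t(x)=A(\tilde G_*\mathbf u_I)-A(G_*\mathbf u_I).$$
By (A3), this is a martingale under $P$. Let $\varphi$ be the density of $\{x_t\}$ conditional on $I$. By Lemma 1(a), it lies in a fixed compact set of positive Lipschitz densities on $[0,1]$. If also $s(t)\ge k-L$, then (A1) and (A2) give
$$Z_t=D_{\Phi_{t,x}}(\varphi)+(t-s(t))\lambda_f=(t-s(t))\lambda_f+O(1).\tag{8}$$

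In the same way, the values of $Z_{t+N}$ inside $I$ are $D_{\Phi_{t,x}}(\varphi_J)+(t-s(t))\lambda_f$. Here $J$ runs over the cells of $f^N$ in $[0,1]$, and $\varphi_J$ is $\varphi$ conditioned on $J$. So the conditional variance of $Z_{t+N}$ is a function $W_N(\Phi_{t,x},\varphi)$ that is continuous in its arguments and nondecreasing in $N$.

Suppose $W_N(\Phi,\varphi)=0$ for all $N$. Then $D_\Phi$ takes the same value at every $\varphi_J$. Any density $\omega$ on $[0,1]$ is the $L^1$ limit of the convex combinations $\sum_J(\int_J\omega)\varphi_J$. These have uniformly bounded variation, because they are $\varphi$ times cellwise weighted averages of $\omega/\varphi$. By (A2) and (A3), $\Phi$ is a symmetry. Compactness now gives $N$ and $\epsilon>0$ such that $W_N(\Phi,\varphi)\le\epsilon$ forces $\Phi$ to be within $\delta$ of $\mathcal S$.

On the event $E=\{|\log G'-\log\tilde G'|\le M\}$ we have $|s(k)-k|\le C(M+1)$. Consider the times $k-L_1\le t\le k$, and take an integer $L\ge C(L_1+M+1)$. Then $s(t,\cdot)\ge k-L$ throughout every cell of $G_{k-L_1}$ that meets $E$. On the other cells, replace the martingale by zero.

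By (8), the resulting martingale has increments bounded by $C$, and $|Z_k|\le C(M+1)$ on $E$. Neither bound depends on $L_1$. Choosing $L_1$ from Lemma 7 proves (7).

*Step 2: following the symmetry back to the input.* Let $x\in[0,1)$ belong to the event in (7), with symmetry $\Psi_T$. For $0\le t\le T$ define
$$\hat\Psi_T(y)=\Psi_T(y-\lfloor x_T\rfloor)+\lfloor\tilde x_{s(T)}\rfloor,\qquad \hat\Psi_t=f^{s(t)-s(T)}\circ\hat\Psi_T\circ f^{T-t},$$
$$\Psi_t(y)=\hat\Psi_t(y+\lfloor x_t\rfloor)-\lfloor\tilde x_{s(t)}\rfloor,\qquad e_t=\bigl|x_t-\hat\Psi_t^{-1}(\tilde x_{s(t)})\bigr|.$$
All these maps are analytic symmetries on $\mathbb R$, and $e_T\le C\delta$.

Suppose $\Psi_t\in\mathcal S$, and put $a=s(t)-s(t-1)$. Then
$$\Psi_{t-1}=(f^a-i')^{-1}\circ\Psi_t\circ(f-i)$$
with bounded integers $a,i,i'$. So $\Psi_{t-1}$ lies in a fixed finite set. Also $f(x_{t-1})=x_t+O(r)$ and $f^a(\tilde x_{s(t-1)})=\tilde x_{s(t)}+O(r)$. Since $f^{-1}$ contracts,
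$$e_{t-1}\le\Lambda_0^{-1}e_t+Cr.$$
Thus, whenever $\Psi_T,\dots,\Psi_{t+1}$ all lie in $\mathcal S$,
$$\bigl|\Phi_{t,x}(\{x_t\})-\Psi_t(\{x_t\})\bigr|\le\delta_t:=C\bigl(\delta\Lambda_0^{-(T-t)}+r\bigr).\tag{9}$$

Consider the inputs for which $t$ is the largest index with $\Psi_t\notin\mathcal S$. Since $\Psi_t$ is a symmetry, it is not in $\mathcal K$. On each cell of $G_t$ there are $O(1)$ possible pairs $(\Phi_{t,x},\Psi_t)$, and $\{x_t\}$ has bounded conditional density. By (9) and Lemma 1(d), these inputs have measure at most $C\delta_t^c$. Since $\Phi_{0,x}=\mathrm{id}$, the same bound with $t=0$ applies to the inputs for which all $\Psi_t$ lie in $\mathcal S$ but $\Psi_0\ne\mathrm{id}$.

The total measure of all these inputs is at most $C\delta^c+Ckr^c$, with constants independent of $\delta$ and $L$. This is less than $\rho/4$ if we first choose $\delta$ small and then $k$ large.

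For the remaining inputs, which have measure at least $\rho/4$, we have $\hat\Psi_0=\mathrm{id}$ and so $\hat\Psi_T=f^{s(T)-T}$. Both $T$ and $s(T)$ are at least $k-L$, so $\hat\Psi_T^{-1}(\tilde x_{s(T)})=\tilde x_T$. Hence $|x_T-\tilde x_T|=e_T\le1$. Applying $f^{-1}$ repeatedly gives $|x_{k-L}-\tilde x_{k-L}|\le1$. ∎

## E Almost independent networks

### E.1 Different slopes give uncorrelated outputs

**Lemma 8.** *For each $\delta\in(0,1)$ there is $M$ such that all words $G,\tilde G$ satisfy*
$$|\operatorname{Cov}(u\circ G,v\circ\tilde G)|\le C\bigl(\delta^c+P(|\log G'-\log\tilde G'|\le M)\bigr)\|u\|_{BV}\|v\|_{BV},$$
*where $C$ and $c$ depend only on $F$.*

*Proof.* Normalize $u$ and $v$, and subtract constants so that $u\circ G$ and $v\circ\tilde G$ have mean zero. Partition $[0,1)$ into the maximal dyadic intervals $J$ with $\min(|GJ|,|\tilde GJ|)\le\delta$. By maximality and Lemma 1(a), this minimum is at least $c\delta$. If both lengths are at most $1/\delta$, then Lemma 1(a) gives $|\log G'-\log\tilde G'|\le M(\delta)$ on $J$. Such intervals account for the second term.

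On any other interval we have, say, $|GJ|>1/\delta$ and $|\tilde GJ|\le\delta$. Let $t$ be the first time with $|G_tJ|\ge1$. At least $c\log(1/\delta)-1$ layers follow it. The density of $G_t(X)$ on $\mathbb T$ has variation $O(1)$, both unconditionally and given $X\in J$. By Lemma 2, the average of $u\circ G$ over $J$ is $O(\delta^c)$. Hence
$$\Bigl|\int_J(u\circ G)(v\circ\tilde G)\Bigr|\le C|J|\bigl(\delta^c+\operatorname{osc}_{\tilde GJ}v\bigr).$$
Summed over these intervals, $|J|\operatorname{osc}_{\tilde GJ}v$ is at most the expected oscillation of $v$ on the $\delta$-neighbourhood of $\tilde G(X)$. This is $O(\delta)$, because $\tilde G(X)$ has bounded density. ∎

### E.2 Proof of Proposition 1

Fix $M,\rho>0$ and a small $\eta>0$. By Lemma 8, it suffices to find $\exp((p\lambda/2-O(\eta))k^2)$ words of length at most $k$, any two of which satisfy
$$P(|\log G'-\log\tilde G'|\le M)\le C_0\rho,\tag{10}$$
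where $C_0$ is the density bound in Lemma 1(a).

*The base word.* By Lemmas 3(a) and 5 and by (2), there are arbitrarily long nonlinear words $f\in F^l$ with regular interior parameters and $\mu(f)\ge l\lambda-C$. Fix one with $l$ large in terms of $\eta$, and let $\nu=d^l$ be its degree. By (1), a composition $g$ of $T$ words close to $f$ has $\mu(g)\ge(\lambda-\eta)lT$. Therefore
$$g'\ge e^{(\lambda-2\eta)lT}\quad\text{outside a set of measure }O_\eta(1/T).\tag{11}$$

*The grid.* Choose $j$ large in terms of $\rho$ and $F$, as specified below. Put $Q=\nu^j$, $m_0=\lceil\log_2Q\rceil$ and $m=\lceil m_0/\eta\rceil$. A *block* is a composition of $m$ factors of length $l$. Its last $m_0$ factors equal $f$. The others carry a parameter $\vartheta\in\mathbb R^{pl(m-m_0)}$ in the cube of radius $e^{-\sqrt k}$ about the value $\vartheta_0$ that makes them all equal to $f$.

The members of $\mathcal C$ consist of $K=\lfloor k/(lm)\rfloor$ blocks. The $i$-th block from the output equals $f^m$ if $i\le\eta K$. Otherwise its parameter ranges over a grid of mesh $e^{-(\lambda-3\eta)lmi}$. The logarithm of the number of choices is at least
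$$pl(m-m_0)\sum_{\eta K<i\le K}\bigl((\lambda-3\eta)lmi-\sqrt k\bigr)\ge\bigl(p\lambda/2-O(\eta)\bigr)k^2 .$$

*A violating pair.* Suppose two different choices violate (10). Delete their common initial blocks, and call what remains $G$ and $\tilde G$. These have $mi$ factors with $i>\eta K$, and their first blocks have different parameters $\vartheta,\tilde\vartheta$. Subscripts now count factors.

The deleted part produces a density at most $C_0$, so the hypothesis of Proposition 2 holds with $mi$ in place of $k$. Put $T=mi-L$ and $\chi=\tilde G_T^{-1}\circ G_T$. By Proposition 2, (11) and Lemma 1(a), the periodic set
$$E=\{x:|\chi(x)-x|\le\Delta\},\qquad\Delta=Ce^{-(\lambda-2\eta)lT},$$
has measure at least $\rho/8$ for large $k$. Let $\tau,\tilde\tau$ be the sibling maps of the first blocks $G_m,\tilde G_m$. We have $G_T\circ\tau=G_T+\nu^{T-m}$, and likewise for $\tilde G$. Hence $\chi\circ\tau=\tilde\tau\circ\chi$.

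*Finding siblings in $E$.* Let $E'$ be the set of $x\in E$ with $\tau^q(x)\notin E$ for all $1\le q\le Q$. No two points of $G_m(E')\subset\mathbb R$ differ by an integer in $[1,Q]$. So this set meets each interval of length $Q$ in measure at most one.

Each cell $I$ of $G_{m-j}$ is mapped by $G_m$ onto an interval of length $Q$, with derivative at least $c\Lambda_0^j/|I|$. Hence $P(E')\le C\Lambda_0^{-j}$, with $C$ depending only on $F$. We choose $j$ so that this is at most $\rho/16$. From now on, constants may depend on all the fixed quantities.

For some $q\le Q$, the set $E\cap\tau^{-q}E$ has measure at least $\rho/(16Q)$. On this set,
$$|\tilde\tau^q(x)-\tau^q(x)|\le|\tilde\tau^q(x)-\tilde\tau^q(\chi(x))|+|\chi(\tau^q(x))-\tau^q(x)|\le C\Delta.\tag{12}$$

*Recovering the parameter.* Since $q\le2^{m_0}$, the number $\gcd(q,\nu^m)$ divides $\nu^{m_0}$. Also $\tau^{\nu^m}=\mathrm{id}+1$. So $\tau^{\nu^{m_0}}$ is a power of $\tau^q$ up to an integer translation. By (3), it is the sibling map of $G_{m-m_0}$, which is an immersion at $\vartheta_0$ by Lemma 3(b). Hence $\vartheta\mapsto\tau^q$ is also an immersion at $\vartheta_0$.

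Lemma 3(c) and (12) now give $|\vartheta-\tilde\vartheta|\le C\Delta$. For large $k$ this is smaller than the mesh $e^{-(\lambda-3\eta)lmi}$, a contradiction. ∎

## F Proofs of the theorems

### F.1 Proof of Theorem 2

All upper bounds follow from Lemma 4 and the remark after it.

*Lower bounds in $d_P$ and $d_S$.* Apply Proposition 1 with $u(y)=v(y)=\cos2\pi y$. By Lemma 1(a), the variance of $u\circ G$ is bounded below uniformly over words. For small $\rho$, distinct members of $\mathcal C$ are therefore at $d_P$-distance at least $c_0>0$, where $c_0$ depends only on $F$. By Hoeffding's inequality, a given pair is at $d_S$-distance below $c_0/2$ with probability at most $e^{-cn}$. A union bound over the $e^{O(k^2)}$ pairs applies when $n/k^2\to\infty$.

*Lower bound in $d_\infty$.* Take a long word $f\in F^l$ with regular interior parameters and $\bar\mu(f)\ge l\bar\lambda-C$. Form compositions of $K=\lfloor k/l\rfloor$ factors. The $i$-th factor from the output equals $f$ if $i\le\eta K$. Otherwise its parameter ranges over a grid of mesh $e^{-(\bar\lambda-2\eta)li}$ within $e^{-\sqrt k}$ of that of $f$. There are $\exp((p\bar\lambda/2-O(\eta))k^2)$ choices.

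Suppose two of them are within $1/4$ in $d_\infty$. Layers are onto, so we may delete their common initial factors. The remaining words $G,\tilde G$ have $i>\eta K$ factors, and by continuity $G-\tilde G$ stays within $1/4$ of one integer.

Let $\tau,\tilde\tau$ be the sibling maps of their first factors, with parameters $\vartheta\ne\tilde\vartheta$. Then $|G\circ\tilde\tau-G\circ\tau|\le1/2$. Lemma 1(a) and the identity $(G'\circ\tau)\tau'=G'$ give
$$|\tilde\tau(x)-\tau(x)|\le C/G'(x)\quad\text{for all }x.$$
By Lemma 3(b) and (c), the left side is at least $c|\vartheta-\tilde\vartheta|$ on an interval of length $c$. Boundedly many factors map that interval onto the circle. So it contains a point where $G'\ge ce^{\bar\mu(G)}\ge ce^{(\bar\lambda-\eta)li}$, the last step by the almost additivity of $\bar\mu$. Thus $|\vartheta-\tilde\vartheta|$ is smaller than the mesh for large $k$, a contradiction. ∎

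### F.2 Proof of Theorem 1

A single layer gives at most $k+1$ compositions. In an affine class, every composition is $z\mapsto d^jz+b$ in one fixed coordinate, with $j\le k$ and $b\in\mathbb T$. This proves the bound in (i).

Suppose now that $F$ is neither a single map nor affine. Lemma 4 gives the upper bound in (ii). For the lower bound, we find a one-parameter class of words that satisfies Assumption 2.

The parameters with $\nabla_\theta f_\theta\not\equiv0$ are open and dense. By Lemma 5, there is a nonlinear word $f$ with interior parameters whose last layer has this property. Varying that layer gives an analytic family of words $g_\beta$, for $\beta$ in a small interval about $0$, with $g_0=f$ and
$$w:=\frac{\partial_\beta g_\beta|_{\beta=0}}{f'}\not\equiv0.$$
For $j\ge1$, the derivative of $f^{j-1}\circ g_\beta$ in $\beta$ at $0$ is $w\cdot(f^j)'$. If none of these families satisfies Assumption 2, then for every $j$,
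$$w(x)(f^j)'(x)=w(y)(f^j)'(y)\quad\text{whenever }f^j(x)\equiv f^j(y)\pmod1.$$

One zero of $w$ would then produce a dense set of zeros, which is impossible. So $|w|\asymp1$, and $(f^j)'$ has comparable values at all points of a fibre of $f^j$. By Lemma 1(a), it is everywhere comparable to its mean $(\deg f)^j$. All periodic exponents of $f$ then equal $\log\deg f$, contradicting nonlinearity.

Hence some one-parameter class $F'\subset F^l$ satisfies both assumptions. Since $B(\lfloor k/l\rfloor,F')\subset B(k,F)$, Theorem 2 applied to $F'$ gives (ii). ∎

### F.3 Proof of Theorem 3

Let $\eta$ and $\rho$ tend to zero slowly with $k$. We use two finite families of classifiers.

The first comes from Lemma 4, with the threshold $c$ rounded to a grid of mesh $1/k$. Add to $E_G$ the inputs whose final state is within $2/k$ of a discontinuity of $h_c$. This gives a family $\mathcal N$ of at most $2^{(1+o(1))n^*}$ classifiers $u'$, with exceptional sets $E_{u'}$ of measure $o(1)$. Every member of $\mathcal H_k$ equals some $u'\in\mathcal N$ outside $E_{u'}$.

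The second comes from Proposition 1. For each $G\in\mathcal C$, choose $c$ so that $h_c\circ G$ has mean zero. This is possible because the mean is continuous in $c$ and $h_{c+1/2}=-h_c$. We obtain a family $\mathcal U\subset\mathcal H_k$ of at least $2^{(1-o(1))n^*}$ classifiers with $|\mathbb E\,u\tilde u|\le\rho_k\to0$ for distinct members.

(i) Draw the teacher uniformly from $\mathcal U$, and condition on the inputs and on the learner's randomness. The learner then has at most $2^n$ possible outputs. If an output $v$ satisfies $\mathbb E\,uv\ge\gamma$ for $q$ members $u\in\mathcal U$, then Cauchy–Schwarz gives $q\gamma\le(q+q^2\rho_k)^{1/2}$. So $q\le2/\gamma^2$ for large $k$. The learner therefore reaches correlation $\gamma$ with probability at most $2^{n+1}/(\gamma^2|\mathcal U|)$. For $\alpha<1$, this tends to zero for every fixed $\gamma>0$.

(ii) Fix the teacher $u$ and a number $\beta$ with $1-2^{-1/\alpha}<\beta<1$. Since $|\mathcal N|(1-\beta)^n\to0$, with probability tending to one the sample meets every set $\{u'\ne u\}\setminus E_{u'}$ of measure at least $\beta$. If $u'$ represents a consistent hypothesis, the sample misses this set. That hypothesis therefore has error at most $\beta+o(1)$.

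(iii) For a fixed classifier $u$, the products $\sigma_iu(X_i)$ are independent signs. For $0<r<1$, their average is at least $r$ with probability $e^{-n(I(r)+o(1))}$. A union bound over $\mathcal N$, together with the remark in Appendix B, gives $\hat{\mathfrak R}_S(\mathcal H_k)\le r(\alpha)+o(1)$ with probability tending to one.

For the lower bound we combine a second moment estimate with concentration, as in Frieze (1990). Fix $0<r<r(\alpha)$. Let $V$ be the maximum over $u\in\mathcal U$ of $n^{-1}\sum_i\sigma_iu(X_i)$, and let $W$ count the members for which this average is at least $r$. Since $I(r)<(\log2)/\alpha$, we have $\mathbb EW\to\infty$.

For distinct $u,\tilde u\in\mathcal U$, the pair $(\sigma_iu(X_i),\sigma_i\tilde u(X_i))$ takes each of its four values with probability at most $(1+\rho_k)/4$. Therefore
$$\mathbb EW^2\le\mathbb EW+(1+\rho_k)^n(\mathbb EW)^2,\qquad\text{so}\qquad\mathbb P(V\ge r)\ge\frac{(\mathbb EW)^2}{\mathbb EW^2}\ge e^{-o(n)}.$$
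Changing one pair $(X_i,\sigma_i)$ changes $V$ by at most $2/n$. McDiarmid's inequality gives $\mathbb P(|V-\mathbb EV|\ge t)\le2e^{-nt^2/2}$. Comparing the two bounds shows that $\mathbb EV\ge r-o(1)$, and hence that $V\ge r-o(1)$ with probability tending to one. Since $|V|\le1$ and $\hat{\mathfrak R}_S(\mathcal H_k)\ge\mathbb E_\sigma V$, letting $r\uparrow r(\alpha)$ completes the proof. ∎
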